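\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf The Price of Irrevocable Outputs: A Sharp Competitive Ratio for Multidimensional Scaling of Streaming Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

A neural circuit must respond to a stimulus before the next one arrives, and it cannot take the response back. Similarity matching networks are derived by minimizing the strain of classical multidimensional scaling (CMDS) under this constraint. Here we ask how much the constraint itself costs. We score a representation by how far it lowers the strain below that of a silent network. For $n$ inputs and $m$ outputs, we prove that the largest fraction of the batch optimum that a randomized online algorithm can guarantee on every stream is $(4+o(1))/\ln^2(n/m)$, uniformly in $m$. The result has a dimension-free form: on streams where batch CMDS explains a fraction at least $\alpha$ of the similarity, the optimal guarantee is $(4+o(1))/\ln^2(1/\alpha)$. Deterministic algorithms, and the Hebbian/anti-Hebbian network with random initial weights, guarantee no positive fraction. The impossibility proof uses only orthogonal stimuli of random duration. The matching algorithm rests on a matrix learning rule, which shows that nonorthogonal stimuli cost nothing more to leading order.

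\section{Introduction}

A sensory circuit that compresses its input has to decide which stimuli deserve a response before it knows which will turn out to be common. If it waits, it misses stimuli that mattered. If it responds early, it spends output patterns that it may need later, and reusing them makes unrelated stimuli look alike.

The framework of \citet{phc} makes this dilemma quantitative. Inputs $x_1,\dots,x_T\in\R^n$ and outputs $y_1,\dots,y_T\in\R^m$ form the columns of matrices $X$ and $Y$. The cost is the strain of classical multidimensional scaling (CMDS),
\begin{align}\label{strain}
\|X^\top X-Y^\top Y\|^2=\sum_{t,t'}\big(x_t^\top x_{t'}-y_t^\top y_{t'}\big)^2 .
\end{align}
Each $y_t$ is fixed before $x_{t+1}$ is seen. Approximately minimizing \eqref{strain} over the newest output gives a network with Hebbian and anti-Hebbian learning rules. For stationary inputs its stable states project onto the principal subspace \citep{phc,psc}, and its continuum limit converges to such a state from almost every initialization \citep{ll}. These results do not say what irrevocability costs when the stream is arbitrary.

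Arbitrary streams have been studied for principal component analysis (PCA), in two main models. In the first, outputs are irrevocable and the cost is a reconstruction error \citep{bgkl,kl,blvz,bdm}. The algorithms in these papers compete with the best rank-$m$ approximation by using more than $m$ outputs. In the second, the learner picks a subspace in every round and is paid the variance that it captures in that round \citep{wk}. Nearly optimal regret is now attainable there with linear memory \citep{bghs}. That score does not notice when an output neuron changes its meaning, whereas the strain compares outputs across time. For the strain with exactly $m$ outputs, the only worst-case guarantee we know of is elementary: a random projection achieves, on average, at least a fraction $m/n$ of the optimal reduction in strain.

In this paper we show that the best possible fraction is
\begin{align*}
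\frac{4+o(1)}{\ln^2(n/m)} .
\end{align*}
For orthogonal stimuli, the problem resembles that of committing early to a winner, where exponentially growing weights lose a logarithmic factor \citep{aafl}. Our algorithm borrows those weights. It also borrows the idea of compressing a full matrix of filters by a random projection \citep{al,cdst}. The main difficulty is that the matrices $x_tx_t^\top$ need not commute. The same difficulty is responsible for extra logarithmic factors in worst-case analyses of Oja's rule \citep{px,bghs}. Our main new tool is a learning rule for which noncommutativity does not affect even the leading constant.

Section \ref{sSetup} defines the problem and states the result. Section \ref{sNet} shows that the Hebbian/anti-Hebbian network has no positive guarantee. Section \ref{sUpper} bounds the guarantee of every online algorithm, and Section \ref{sAlg} derives an algorithm that attains the bound. Two technical proofs are deferred to the Appendix.

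\section{The CMDS cost function on arbitrary streams}\label{sSetup}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\preceq$ for the semidefinite order, and $S_+$ for the positive part of a symmetric matrix $S$. Let
\begin{align*}
C=XX^\top,\qquad A=YX^\top,\qquad B=YY^\top .
\end{align*}
The \emph{gain} of $Y$ is the amount by which it lowers the strain below that of $Y=0$:
\begin{align}\label{gain}
\G=\|X^\top X\|^2-\|X^\top X-Y^\top Y\|^2=2\|A\|^2-\|B\|^2 .
\end{align}
If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $C$, the largest gain in the batch setting is
\begin{align*}
\G^*=\lambda_1^2+\dots+\lambda_m^2=:\|C\|_{(m)}^2 .
\end{align*}
Here $\|C\|_{(m)}$ is the maximum of $\|PC\|$ over orthogonal projections $P$ of rank at most $m$, so it is a norm. We call $\G^*/\|C\|^2$ the \emph{batch fit}. It is a standard measure of agreement for CMDS \citep{mkb}, and it is at least $m/n$.

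\begin{defn}[Competitive ratio]
An online algorithm computes $y_t\in\R^m$ from $x_1,\dots,x_t$ and internal randomness. It is not told $T$. It is \emph{$\rho$-competitive} on a class of streams if $\E\,\G\ge\rho\,\G^*$ for every fixed stream in the class. Let $\rho(m,n)$ be the supremum of the achievable $\rho$ for all streams in $\R^n$. Let $\bar\rho(m,\alpha)$ be the supremum for streams of any dimension whose batch fit is at least $\alpha$.
\end{defn}

No additive error is allowed, and the norms of the samples are unrestricted.\footnote{Requiring centered data would not change these ratios. Replacing each $x_t$ by the pair $\pm x_t/\sqrt2$ centers the stream and preserves $C$. If the responses to the pair are $y^\pm$, then the output $(y^+-y^-)/\sqrt2$ gives the same $A$ and no larger $B$.} Our main result is the following.

\begin{Th}\label{main}
As $n/m\to\infty$ and as $\alpha\to0$, respectively, and uniformly in $m$,
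\begin{align*}
\rho(m,n)=\frac{4+o(1)}{\ln^2(n/m)},\qquad
\bar\rho(m,\alpha)=\frac{4+o(1)}{\ln^2(1/\alpha)} .
\end{align*}
For all $n\ge m$, $\rho(m,n)$ is within absolute constant factors of $1/\ln^2(en/m)$.
\end{Th}

\begin{rmk}
We compare gains because, for $n>m$, no algorithm keeps the strain within a constant factor of the batch strain. Such an algorithm would have to answer orthonormal inputs $e_1,\dots,e_m$ with orthonormal outputs. Suppose that $K$ copies of $e_{m+1}$ follow, and that the responses to them have total squared norm $\beta$. The strain is then at least $2\beta+(K-\beta)_+^2\ge2K-1$, while the batch strain is $1$.
\end{rmk}

\section{The Hebbian/anti-Hebbian network can miss almost all of the batch gain}\label{sNet}

Once its neural dynamics has settled, the network of \citet{phc} computes
\begin{align}\label{net}
y_t=\bar B^{-1}\bar Ax_t,\qquad \bar A\leftarrow\bar A+y_tx_t^\top,\qquad \bar B\leftarrow\bar B+y_ty_t^\top .
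\end{align}
If $D$ is the diagonal part of $\bar B$, the feedforward weights are $D^{-1}\bar A$ and the lateral weights are $D^{-1}\bar B-I$. We allow any distribution of initial values $(A_0,B_0)$ for which, almost surely, $A_0$ has rank $m$ and $B_0$ is symmetric positive definite.

\begin{Th}\label{ThNet}
Let $n>m$ and $\rho>0$. No deterministic algorithm is $\rho$-competitive on streams in $\R^n$, and neither is the randomly initialized network \eqref{net}.
\end{Th}

\begin{proof}
Against a deterministic algorithm, let each $x_t$ be a unit vector in the kernel of the current $A$. Then $\|A\|^2$ grows by exactly $\|y_t\|^2$. Hence $\G=2\tr B-\|B\|^2\le m$, while $\G^*\ge mT^2/n^2$.

For the network, Fubini's theorem gives orthonormal vectors $e_1,\dots,e_{m+1}$ such that $A_0[e_1,\dots,e_m]$ is almost surely invertible. Cycle $\lfloor s/\delta\rfloor$ times through $\sqrt\delta e_1,\dots,\sqrt\delta e_m$, and then present $\sqrt\delta e_{m+1}$ for $\lfloor Ks/\delta\rfloor$ steps. Put $U=\bar A[e_1,\dots,e_m]$. Up to $O(\delta^2)$, each cycle is an Euler step for
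\begin{align*}
\dot U=\bar B^{-1}U,\qquad \dot{\bar B}=\bar B^{-1}UU^\top\bar B^{-1},
\end{align*}
so the network follows this system as $\delta\to0$. Differentiation shows that $\Delta=UU^\top-\bar B^2$ is constant, a form of Lemma 2 of \citet{ll}. Since $\bar B\succeq B_0$, the derivative $\dot{\bar B}=I+\bar B^{-1}\Delta\bar B^{-1}$ is bounded. Thus $\bar B$ and $U$ grow at most linearly, and
\begin{align*}
\int_0^s\tr\bar B^{-1}\,dt=\ln\frac{\det U(s)}{\det U(0)}=O(\ln s).
\end{align*}
As $\bar B$ is nondecreasing, $\bar B^{-1}\to0$. It follows that $\bar B(s)=sI+o(s)$ and $\|U(s)\|^2=ms^2+o(s^2)$.

In the second part of the stream, $a=\bar Ae_{m+1}$ obeys $\dot a=\bar B^{-1}a$ for a time $Ks$. It therefore grows by a factor of at most $e^{K+o(1)}$, and $\bar B$ changes by $O(1/s)$. So $\G=ms^2+o(s^2)$, while $\G^*\ge K^2s^2$. Because $\G/\G^*\le1$ always, Fatou's lemma gives
\begin{align*}
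\limsup_{s\to\infty}\,\limsup_{\delta\to0}\ \E\,\G/\G^*\le m/K^2 ,
\end{align*}
and $K$ is arbitrary.
\end{proof}

\section{Every online algorithm loses a squared logarithm}\label{sUpper}

The hard streams consist of orthogonal unit stimuli, each held for a random, memoryless duration. The batch solution keeps the longest presentations. An online algorithm cannot tell how much longer the current one will last. The next lemma, a discrete form of Hardy's inequality, expresses this.

\begin{lem}\label{hardy}
Let $\tau=\lceil s\xi\rceil$, where $s>0$ and $\xi$ is exponential with mean one. For fixed vectors $y_1,y_2,\dots$,
\begin{align*}
\E\,\Big\|\sum_{l\le\tau}y_l\Big\|^2\le(4s+1)\;\E\sum_{l\le\tau}\|y_l\|^2 .
\end{align*}
\end{lem}

\begin{proof}
Put $\theta=e^{-1/(2s)}$ and $v_l=\theta^{l-1}\|y_l\|$. Since $\Pr(\tau\ge l)=\theta^{2(l-1)}$, the expectation on the right is $\sum_lv_l^2$. The left side is at most
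\begin{align*}
\sum_{l,l'}\theta^{|l-l'|}v_lv_{l'}\le\frac{1+\theta}{1-\theta}\sum_lv_l^2 ,
\end{align*}
by $2v_lv_{l'}\le v_l^2+v_{l'}^2$. Finally, $(1+\theta)/(1-\theta)=\coth(1/(4s))\le4s+1$.
\end{proof}

Repeating the construction on many time scales also hides the scale on which the stream will end.

\begin{Th}\label{ThUpper}
Let $0<q<1$, let $J\ge2$ be an integer, and suppose $k=\lfloor n/(Jm)\rfloor\ge2$. Then
\begin{align*}
\rho(m,n)\le\frac{16}{\ln^2k}\left(\frac1{(1+q)^2}+\frac1{(J-1)(1-q^2)}\right).
\end{align*}
\end{Th}

\begin{proof}
Fix $s>0$, and set $s_j=sq^{-j}$ and $\kappa_j=(4+1/s)s_j\ge4s_j+1$. The stream has $J$ phases. Phase $j$ presents $mk$ new standard basis vectors, one after another. Each is repeated $\lceil s_j\xi\rceil$ times, with an independent exponential $\xi$.

Consider a $\rho$-competitive algorithm with $\rho>0$. Let $mu_j$ be the expectation of $\tr B$ at the end of phase $j$, and let $u_0=0$. These numbers are finite. Indeed, $\G\le2\|C\|\|B\|-\|B\|^2\le2\|C\|^2-\|B\|^2/2$, so $\E\|B\|^2\le4\|C\|^2$ on every fixed stream.

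Each stimulus contributes one column to $A$, namely the sum of the responses to it. Condition on the algorithm's randomness and on the earlier durations. The response to the $l$th repetition is then a fixed vector, so Lemma \ref{hardy} applies. Using also $\|B\|^2\ge(\tr B)^2/m$ and Jensen's inequality, we get at the end of phase $j$
\begin{align*}
\E\,\G\le2m\sum_{i\le j}\kappa_i(u_i-u_{i-1})-mu_j^2 .
\end{align*}
The eigenvalues of $C$ are the durations. Split the stimuli of phase $j$ into $m$ groups of size $k$. The longest duration in a group has mean at least $s_j\ln k$, so $\E\,\G^*\ge m(s_j\ln k)^2$. The stream may end after any phase. Hence, with $\sigma=\rho\ln^2k/(4+1/s)^2$,
\begin{align}\label{phases}
\sigma\kappa_j^2\le2\sum_{i\le j}\kappa_i(u_i-u_{i-1})-u_j^2,\qquad j=1,\dots,J.
\end{align}

Multiply \eqref{phases} by $(1-q^2)/\kappa_j^2$ for $j<J$ and by $1/\kappa_J^2$ for $j=J$, and add. The multipliers with $j\ge i$ sum to $1/\kappa_i^2$. Writing $v_j=u_j/\kappa_j$, we obtain
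\begin{align*}
\sigma(J-1)(1-q^2)&\le\sum_{j<J}\big[2(1-q)v_j-(1-q^2)v_j^2\big]+2v_J-v_J^2\\
&\le(J-1)\frac{1-q}{1+q}+1 .
\end{align*}
Letting $s\to\infty$ proves the theorem.
\end{proof}

\section{Derivation of an optimal online algorithm}\label{sAlg}

The algorithm is built in four steps. First, we reduce the problem to designing a deterministic hidden layer of unrestricted width. Second, we give a learning rule for one population of hidden neurons. Third, we pair two populations into a module that handles one scale of the input. Fourth, we combine modules over all scales.

\subsection{Reduction to a deterministic hidden layer}

We spread each sample over a unit of time by setting $x(t)=x_{\lceil t\rceil}$, and let $C(t)=\int_0^txx^\top$. A \emph{hidden activity} is a measurable vector function $z(t)$ determined by $t$ and $x_1,\dots,x_{\lceil t\rceil}$. It may have countably many coordinates, but on each stream it is bounded and uses only finitely many of them. In this section and in the Appendix,
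\begin{align*}
A=\int zx^\top dt,\qquad B=\int zz^\top dt,\qquad b=\tr B .
\end{align*}
When hidden activities are stacked, $\|A\|^2$ and $b$ add. The norm $\|B\|$ is subadditive, because it is the $L^2$ norm of the kernel $z(t)^\top z(t')$.

\begin{lem}\label{round}
Every hidden activity yields an online algorithm with $m$ outputs such that
\begin{align}\label{roundeq}
\E\,\G\ge2\|A\|^2-b^2/m-2\|B\|^2 .
\end{align}
\end{lem}

\begin{proof}
Let $\Gamma$ have $m$ rows and independent $N(0,1/m)$ entries, and output $y_k=\Gamma\int_{k-1}^kz\,dt$. Then $YX^\top=\Gamma A$, and $YY^\top\preceq\Gamma B\Gamma^\top$ by Jensen's inequality. Now use \eqref{gain} and the Gaussian moments $\E\|\Gamma A\|^2=\|A\|^2$ and $\E\|\Gamma B\Gamma^\top\|^2=b^2/m+(1+1/m)\|B\|^2$.
\end{proof}

\subsection{A learning rule for the hidden filters}

By \eqref{roundeq}, we want $\|A\|^2\ge\kappa b$ with $\kappa$ large, while $b$ is of order $m\kappa$ and $\|B\|$ is negligible. In one dimension, take $z=fx$ with the exponentially growing filter $f=\varepsilon(e^{2C/\kappa}-1)$. Once $f\gg\varepsilon$, we have $A\approx\kappa f/2$ and $b\approx\kappa f^2/4$, so $A^2\approx\kappa b$. This computation uses the chain rule for the exponential, which fails for matrices. We therefore work with the inverse relation, which expresses $C$ as a logarithm of $f$.

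Fix parameters $c\ge0$ and $\kappa,\varepsilon,h>0$, and define
\begin{align}\label{g}
g(f)=\int_0^f\Big[c+\frac\kappa2\ln\Big(1+\frac u\varepsilon\Big)\Big]du,\qquad c^+=g'(h).
\end{align}
A \emph{population} with parameters $(c,\kappa,\varepsilon,h)$ has activity $z(t)=F(t)x(t)$, where the symmetric $n\times n$ filter matrix $F$ is given by the next lemma.

\begin{lem}\label{flow}
There is a deterministic online rule that produces a Lipschitz, nondecreasing matrix function $F(t)$, with $F(0)=0$ and $F\preceq hI$, and with the following properties. Let $Q(t)$ be the projection onto the eigenvectors of $F(t)$ with eigenvalue below $h$. Then
\begin{align}
\frac{d}{dt}\,g(F)&=\frac12\big(QCQ\,\dot F+\dot F\,QCQ\big)&&\text{for almost all }t,\label{rule}\\
QCQ&\preceq c^+I&&\text{for all }t.\label{barrier}
\end{align}
\end{lem}

\begin{proof} See Appendix \ref{AFlow}. \end{proof}

Since $F$ is nondecreasing and bounded by $hI$, a vector $w$ with $Fw=hw$ keeps this property forever. We call it \emph{frozen}. Thus $Q$ is nonincreasing and piecewise constant, it commutes with $F$, and $\dot F=Q\dot FQ$ almost everywhere. Removing eigenvectors as they reach a threshold follows \citet{cuc}, and a similar device appears in \citet{bgkl} and \citet{kl}.

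We measure the progress of a population by
\begin{align}\label{r}
r=\|A\|+\varepsilon\,\|(C-cI)_+\| .
\end{align}
The next lemma is the central estimate. It recovers the one-dimensional relation between $A$ and $b$, with the same constant, on every stream.

\begin{lem}\label{key}
At all times, $b\le r^2/\kappa$ and $\|F\|\le4r/\kappa$.
\end{lem}

\begin{proof}
We first claim that
\begin{align}\label{inv}
Q\,\frac{A+A^\top}2\,Q=Q\Big[\frac{CF+FC}2-g(F)\Big]Q .
\end{align}
Both sides vanish at $t=0$. While $Q$ is constant they have the same derivative, by \eqref{rule} and $\dot A=Fxx^\top$. When $Q$ drops, both sides are compressed to the same smaller subspace. This proves \eqref{inv}.

Pair \eqref{inv} with $\dot F=Q\dot FQ$ and use \eqref{rule} again:
\begin{align*}
\langle A,\dot F\rangle=\tr\Big(F\,\frac d{dt}g(F)\Big)-\tr\big(g(F)\dot F\big)=\tr\Big[\big(Fg'(F)-g(F)\big)\dot F\Big].
\end{align*}
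By \eqref{g}, $fg'(f)-g(f)=\frac\kappa2f-\varepsilon(g'(f)-c)$. The trace of \eqref{rule} gives $\tr(g'(F)\dot F)=\tr(C\dot F)$. Since $\langle\dot A,F\rangle=\|Fx\|^2=\dot b$, integration yields
\begin{align*}
\langle A,F\rangle=b+\frac\kappa4\|F\|^2-\varepsilon\int_0^t\tr\big[(C(s)-cI)\dot F(s)\big]\,ds .
\end{align*}
We have $\dot F\succeq0$ and $C(s)-cI\preceq(C(t)-cI)_+$, so the integral is at most $\|(C-cI)_+\|\,\|F\|$. Therefore
\begin{align*}
b+\frac\kappa4\|F\|^2\le r\,\|F\| ,
\end{align*}
which implies both inequalities.
\end{proof}

We also need to know that large eigenvalues of $C$ force progress, and that the activity is spread over many hidden directions. For these two facts crude constants suffice.

\begin{lem}\label{crude}
Let $\nu=1+c^+/\kappa$. At all times,
\begin{align*}
\|(C-c^+I)_+\|\le7\nu r/h,\qquad \|B\|\le22\,\nu hr .
\end{align*}
\end{lem}

\begin{proof} See Appendix \ref{ACrude}. \end{proof}

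\subsection{A module for one scale}

Let $L=\ln(1/\alpha)$. From now on $o(1)$ refers to $L\to\infty$, and all estimates are uniform in $m$, $n$, $\kappa$ and the stream.

For a single population $\nu$ will be of order $L$, and then no ceiling $h$ makes both bounds of Lemma \ref{crude} strong enough. We therefore add a second population that takes over where the first saturates. A \emph{module of scale $\kappa$} stacks two populations with parameters
\begin{align*}
\big(0,\ \kappa,\ \sqrt\alpha L^{-3},\ L^{-2}\big)\qquad\text{and}\qquad\big(c_1,\ \kappa L^{3/4},\ L^{-4},\ L^{-1/2}\big),
\end{align*}
where $c_1$ is the value of $c^+$ for the first population.

\begin{lem}\label{module}
Let $A,B,b$ refer to the stacked activity of a module, and put $p=\|A\|+\sqrt\alpha L^{-3}\|C\|$. At all times,
\begin{gather*}
b\le(1+o(1))\,p^2/\kappa,\qquad \|B\|=O(L^{-1/4})\,p,\\
\|C\|_{(m)}\le(1+o(1))\sqrt m\,\kappa L/4+O(L^{3/4})\,p .
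\end{gather*}
\end{lem}

\begin{proof}
The values of $c^+$ for the two populations are
\begin{align*}
c_1=\tfrac12\kappa\ln(1+Le^{L/2}),\qquad c_2=c_1+\tfrac12\kappa L^{3/4}\ln(1+L^{7/2}).
\end{align*}
Both equal $(1+o(1))\kappa L/4$. The two values of $\nu$ are thus $O(L)$ and $O(L^{1/4})$.

The progress \eqref{r} of the first population is at most $p$, so $\|(C-c_1I)_+\|=O(L^3)p$ by Lemma \ref{crude}. Hence the progress of the second is at most $(1+O(1/L))p\le2p$. Lemma \ref{key} now gives $b\le(1+4L^{-3/4})p^2/\kappa$. Lemma \ref{crude} gives $\|B\|=O(L^{-1}+L^{-1/4})p$ and $\|(C-c_2I)_+\|=O(L^{3/4})p$. Finally, $\|C\|_{(m)}\le\sqrt m\,c_2+\|(C-c_2I)_+\|$.
\end{proof}

\subsection{Combining scales attains the bound}

Fix $0<q<1$. Ignoring initial zero samples, assume $x_1\ne0$. Define
\begin{align*}
\Lambda(t)=\frac{\|C(t)\|_{(m)}}{\sqrt m},\qquad \kappa_j=\frac{\Lambda(1)}{L^2}\,q^{-j},\qquad R_j=\kappa_j\sqrt{\frac{m(1-q)}2},\qquad j=0,1,\dots
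\end{align*}
The function $\Lambda$ is continuous and nondecreasing, and $\Lambda(1)$ is known as soon as $x_1$ arrives. The algorithm is as follows.
\begin{enumerate}
\item When $\Lambda(t)$ first reaches $\kappa_j$, start a module of scale $\kappa_j$ on the remainder of the stream.
\item When the quantity $p$ of that module first reaches $R_j$, silence the module for good.
\item Stack the activities of all modules, and produce outputs as in Lemma \ref{round}.
\end{enumerate}

\begin{Th}\label{ThLower}
On every stream with batch fit at least $\alpha$, this algorithm satisfies
\begin{align*}
\E\,\G\ge\Big(\frac{8q^2}{1+q}-o(1)\Big)\frac{\G^*}{L^2},
\end{align*}
where the $o(1)$ term depends only on $q$ and $L$.
\end{Th}

\begin{proof}
Implied constants may now depend on $q$. Put $\Lambda=\Lambda(T)$, so that $\G^*=m\Lambda^2$ and $\sqrt\alpha\|C(T)\|\le\sqrt m\Lambda$. The modules that have started are those with $\kappa_j\le\Lambda$. Let $p_j\le R_j$ be the value of $p$ for module $j$ when it is silenced, or at time $T$ if it is still running. Let $S=\sum_jp_j^2$. We bound the three terms of \eqref{roundeq} in terms of $S$, and then bound $S$.

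\emph{The term $\|A\|^2$.} Each module sees a covariance at most $C(T)$, so module $j$ contributes at least $p_j^2-2p_j\sqrt m\Lambda L^{-3}$. Since $\sum_jp_j=O(\sqrt m\Lambda)$,
\begin{align*}
\|A\|^2\ge S-O(\G^*/L^3).
\end{align*}

\emph{The term $b^2/m$.} For every $j$ we have $\sum_{i\le j}p_i^2/\kappa_i\le\sum_{i\le j}R_i^2/\kappa_i\le m\kappa_j/2$. Hence, by Lemma \ref{module},
\begin{align*}
b^2\le(1+o(1))\cdot2\sum_j\frac{p_j^2}{\kappa_j}\sum_{i\le j}\frac{p_i^2}{\kappa_i}\le(1+o(1))\,mS .
\end{align*}

\emph{The term $\|B\|^2$.} The modules with $\kappa_j\le\Lambda/L$ contribute $O(\sqrt m\Lambda/L)$ to $\sum_jp_j$. There are $O(\ln L)$ others, and they contribute $O(\sqrt{S\ln L})$. By Lemma \ref{module} and subadditivity,
\begin{align*}
\|B\|^2=O(L^{-1/2})\Big(\sum_jp_j\Big)^2=o\big(S+\G^*/L^2\big).
\end{align*}
Substituting these three estimates into \eqref{roundeq} gives
\begin{align}\label{S}
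\E\,\G\ge(1-o(1))\,S-o(\G^*/L^2).
\end{align}

\emph{The size of $S$.} Suppose that module $j$ is still running at time $T$. The part of the stream that it missed has $\|\cdot\|_{(m)}$ norm $\sqrt m\kappa_j$. The triangle inequality and Lemma \ref{module} give
\begin{align*}
\Lambda\le\kappa_j+(1+o(1))\frac{\kappa_jL}4+O(L^{3/4})\frac{R_j}{\sqrt m}=(1+o(1))\frac{\kappa_jL}4 .
\end{align*}
So there is $\kappa^*=(4-o(1))\Lambda/L$ such that every module with $\kappa_j\le\kappa^*$ has started and has reached $p_j=R_j$. The smallest scale is $\kappa_0\le\Lambda/L^2$, and the largest scale not exceeding $\kappa^*$ is greater than $q\kappa^*$. Summing the geometric series,
\begin{align*}
S\ge\frac{m(1-q)}2\cdot\frac{q^2(\kappa^{*2}-\kappa_0^2)}{1-q^2}\ge\Big(\frac{8q^2}{1+q}-o(1)\Big)\frac{\G^*}{L^2}.
\end{align*}
Together with \eqref{S}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
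Every stream in $\R^n$ has batch fit at least $m/n$. Therefore
\begin{align*}
\rho(m,n)\ge\bar\rho(m,m/n),\qquad\bar\rho(m,\alpha)\le\rho\big(m,m\lfloor1/\alpha\rfloor\big).
\end{align*}
For the lower bounds, let $L\to\infty$ and then $q\to1$ in Theorem \ref{ThLower}. For the upper bounds, let $n/m\to\infty$, then $J\to\infty$, and then $q\to1$ in Theorem \ref{ThUpper}. The last assertion follows because $\rho\le1$ and $\bar\rho$ is nondecreasing in $\alpha$.
\end{proof}

\section{Discussion}

We determined, to leading order, the worst-case price of irrevocable outputs in CMDS. The constant arises as $4=4^2\cdot\frac14$. The factor $4$ is the constant of Hardy's inequality, and it is squared because the gain is quadratic in the similarities. The factor $\frac14$ comes from not knowing the scale at which the stream will end. Both effects are already present for orthogonal stimuli, and Lemma \ref{key} is the reason that general stimuli are no worse.

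Theorems \ref{ThNet} and \ref{ThLower} also show what the Hebbian/anti-Hebbian network lacks on arbitrary streams. After learning a subspace of scale $\Lambda$, the network amplifies a new direction at rate about $1/\Lambda$, starting from a weight that has become negligible. Our algorithm keeps supplying fresh filters, and its modules near the scale $\kappa^*$ amplify at rate $2/\kappa^*\approx\ln(n/m)/(2\Lambda)$.

\citet{phc} raised the problem of extending their approach to non-Euclidean similarities revealed one row at a time. The dimension-free part of Theorem \ref{main} has no analogue there. Take $2K$ items. Give item $i\le K$ a similarity $u_i$ with each of the last $K$ items, where the $u_i$ are independent random signs, and set all other similarities to zero. The nonzero eigenvalues are $\pm K$, so the batch gain is $K^2$ and the batch fit is $\frac12$. The online gain is $4\langle\sum_{i\le K}u_iy_i,\sum_{i>K}y_i\rangle-\|YY^\top\|^2$, and the first $K$ outputs are independent of the signs. If $b_1,b_2$ are the expected total squared outputs in the two halves, the expected gain is at most $4\sqrt{Kb_1b_2}-(b_1+b_2)^2/m\le mK$.

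Our result concerns what any online algorithm can achieve, and the algorithm is not a biological model. It stores $n\times n$ matrices, its learning rule is nonlocal, and it is defined through a limit of small time steps, for which we claim no running time. The $o(1)$ terms also decay slowly. We do not know whether a network with local rules and $O(mn)$ synapses can attain the same order, or how $\bar\rho(m,\alpha)$ behaves as $\alpha\to1$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{flow}}\label{AFlow}

We use two standard facts \citep[Chapter V]{bhatia}. The first is the Daleckii--Krein formula: in an eigenbasis of $F$, with eigenvalues $f_i$, the derivative $Dg(F)[K]$ multiplies $K_{ij}$ by $(g(f_i)-g(f_j))/(f_i-f_j)$, read as $g'(f_i)$ when $f_i=f_j$. The second is an integral representation. With $u=f+\varepsilon$, the function $g$ equals an affine function plus
\begin{align}\label{rep}
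\frac\kappa2\,u\ln u=\frac\kappa2\int_0^\infty\Big(\frac u{1+s}-1+\frac s{u+s}\Big)ds .
\end{align}

Call a pair $(C,F)$ of symmetric matrices with $F\succeq0$ \emph{stable} if
\begin{align}\label{stable}
\tr(CK^2)\le\langle K,Dg(F)[K]\rangle\qquad\text{for all symmetric }K.
\end{align}
The Daleckii--Krein formula has three consequences. The pair $(0,0)$ is stable. Stability survives compression of both matrices to an $F$-invariant subspace. If $(C,F)$ is stable and $F\preceq hI$, then $C\preceq c^+I$: take $K=vv^\top$ for a unit vector $v$, and note that all the divided differences are at most $g'(h)$.

The proof has four steps.

\begin{enumerate}
\item \emph{One update.} We show that for every $F\succeq0$ and symmetric $C'$ there is $H\succeq0$ such that $(C',F+H)$ is stable and
\begin{align}\label{step}
g(F+H)-g(F)=\tfrac12(C'H+HC').
\end{align}
Let $\gamma(f)=\int_0^fg$. For $0<\eta\le1$, minimize
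\begin{align*}
\mathcal E(H)=\tr\gamma(F+H)-\tr\big(g(F)H\big)-\tfrac12\tr(C'H^2)-\eta\tr H
\end{align*}
over $H\succeq0$. Since $\gamma(f)/f^2\to\infty$, minimizers exist and are bounded uniformly in $\eta$. The gradient is
\begin{align*}
\nabla\mathcal E=g(F+H)-g(F)-\tfrac12(C'H+HC')-\eta I .
\end{align*}
Put $N_s=(F+(\varepsilon+s)I)^{-1}$ and $N'_s=(F+H+(\varepsilon+s)I)^{-1}$, so that $N'_s\preceq N_s$. Suppose that a minimizer has $Hw=0$ for a unit vector $w$. By \eqref{rep},
\begin{align*}
w^\top(\nabla\mathcal E)\,w=\frac\kappa2\int_0^\infty s\,w^\top(N'_s-N_s)w\,ds-\eta<0 .
\end{align*}
Adding a small multiple of $ww^\top$ to $H$ then lowers $\mathcal E$, a contradiction.\footnote{This sign property is related to the conditional negativity of the Loewner matrices of operator convex functions \citep{bs}.} So every minimizer is positive definite. There the gradient vanishes and the Hessian is positive semidefinite. The second statement is exactly the stability of $(C',F+H)$. A limit point as $\eta\to0$ has the required properties.

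\item \emph{Small inputs give small updates.} Suppose in addition that $(C,F)$ is stable, $F\preceq2hI$ and $C'=C+\delta xx^\top$. Let $\xi$ be the largest eigenvalue of $H$, with unit eigenvector $v$. Pair \eqref{step} with $H$ and apply \eqref{stable} with $K=H$:
\begin{align*}
\big\langle H,\ g(F+H)-g(F)-Dg(F)[H]\big\rangle\le\delta\|x\|^2\xi^2 .
\end{align*}
By \eqref{rep} and the identity $N'_s-N_s+N_sHN_s=N_sHN'_sHN_s$, the left side equals
\begin{align*}
\frac\kappa2\int_0^\infty s\,\big\|(N'_s)^{1/2}HN_sH^{1/2}\big\|^2ds .
\end{align*}
Put $a=\varepsilon+2h$. Then $N'_s\succeq(s+a+\xi)^{-1}I$, and $\|HN_sH^{1/2}\|\ge v^\top HN_sH^{1/2}v\ge\xi^{3/2}/(s+a)$. Hence
\begin{align*}
\psi(\xi):=\frac\kappa2\int_0^\infty\frac{s\,\xi\,ds}{(s+a)^2(s+a+\xi)}\le\delta\|x\|^2 .
\end{align*}
The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(\xi)\ge\psi(1)\min(\xi,1)$. It follows that $\xi\le\delta\|x\|^2/\psi(1)$ whenever $\delta\|x\|^2<\psi(1)$.

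\item \emph{The continuous limit.} Start at time $t_0$ from a stable pair with $F\preceq hI$, and let the input $x$ be constant. If $x=0$, keep $F$ constant. Otherwise iterate the update with time step $\delta$, on an interval of length at most $h\psi(1)/\|x\|^2$. By Step 2 the iterates stay below $2hI$, and their linear interpolants are nondecreasing and uniformly Lipschitz. Along a subsequence $\delta\to0$, the interpolants converge uniformly and their derivatives converge weakly. Summing \eqref{step} and passing to the limit gives
\begin{align*}
g(F(t))-g(F(t_0))=\frac12\int_{t_0}^t(C\dot F+\dot FC)\,ds .
\end{align*}
Stability is a closed condition, so $(C(t),F(t))$ is stable throughout the interval.

\item \emph{Freezing.} Start from $F=0$ and $Q=I$. Apply Step 3 repeatedly on the range of $Q$, with input $Qx$ and covariance $QCQ$, and keep $F=hI$ on the orthogonal complement. As soon as $F$ has the eigenvalue $h$ on the range of $Q$, remove that eigenspace from $Q$. The compressed pair is still stable, so the construction continues. There are at most $n$ removals, so finitely many applications of Step 3 cover each sample. Equation \eqref{rule} holds by Step 3, and \eqref{barrier} follows from stability. On the interval $(k-1,k]$ only $x_1,\dots,x_k$ are used. Making every choice of minimizer and subsequence a fixed function of these samples gives a deterministic online rule. \qed
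\end{enumerate}

\subsection{Proof of Lemma \ref{crude}}\label{ACrude}

Fix a time $t$. Matrices without an argument are evaluated at $t$.

\begin{enumerate}
\item \emph{Large eigenvalues force progress.} Let $w_1,\dots,w_k$ be an orthonormal basis of the frozen subspace, chosen from the successively removed eigenspaces, with removal times $\tau_1\le\dots\le\tau_k$. Let $Q_i$ project onto the orthogonal complement of $w_1,\dots,w_{i-1}$. By \eqref{barrier} just before $\tau_i$ and the continuity of $C$,
\begin{align}\label{before}
Q_iC(\tau_i)Q_i\preceq c^+I .
\end{align}
Since $Fw_i=hw_i$ from time $\tau_i$ on, $A^\top w_i=A(\tau_i)^\top w_i+h(C-C(\tau_i))w_i$. Therefore
\begin{align*}
h\,Q_iCw_i=Q_iA^\top w_i-Q_iA(\tau_i)^\top w_i+h\,Q_iC(\tau_i)w_i .
\end{align*}
The middle term is $\int_0^{\tau_i}(w_i^\top z)\,Q_ix\,ds$. By the Cauchy--Schwarz inequality and \eqref{before}, its squared norm is at most $c^+w_i^\top Bw_i$. The last term has norm at most $hc^+$, and $kh^2\le\|F\|^2$. In an orthonormal basis extending the $w_i$, the vectors $Q_iCw_i$ list the lower triangle of $C-QCQ$. Hence, by Lemma \ref{key},
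\begin{align}\label{off}
h\,\|C-QCQ\|&\le\sqrt2\,\big(\|A\|+\sqrt{c^+b}+c^+\|F\|\big)\nonumber\\
&\le\sqrt2\,\big(1+\sqrt{c^+/\kappa}+4c^+/\kappa\big)\,r\le7\nu r .
\end{align}
The distance from $C$ to the set $\{S:S\preceq c^+I\}$ is $\|(C-c^+I)_+\|$, and $QCQ$ lies in that set. This proves the first inequality.

\item \emph{The activity is spread out.} We dilate $F$ to a family of projections, as in Naimark's theorem. We then use the classical argument that bounds triangular truncation in the Schatten $4$-norm \citep{gk}. Define $V:\R^n\to L^2([0,t];\R^n)$ by $(Vv)(s)=\dot F(s)^{1/2}v$, and let $P_s$ be multiplication by the indicator of $[0,s]$. Then $V^*P_sV=F(s)$ and $V^*V=F\preceq hI$. Put
\begin{align*}
\tilde x(s)=Vx(s),\qquad\tilde z(s)=P_s\tilde x(s),\qquad\tilde C=VCV^*,\qquad\tilde B=\int_0^t\tilde z\tilde z^*\,ds .
\end{align*}
Since $z=V^*\tilde z$, we have $\|B\|\le h\|\tilde B\|$. For $s<s'$, $\langle\tilde z(s),\tilde z(s')\rangle=\langle\tilde z(s),\tilde x(s')\rangle$. Thus
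\begin{align*}
\|\tilde B\|^2=2\iint_{s<s'}\langle\tilde z(s),\tilde x(s')\rangle^2\,ds\,ds'\le2\tr(\tilde B\tilde C)\le2\|\tilde B\|\,\|\tilde C\| ,
\end{align*}
and so $\|B\|\le2h\|\tilde C\|$. Finally, split $C$ into $QCQ$ and $C-QCQ$. By \eqref{barrier}, \eqref{off} and Lemma \ref{key},
\begin{align*}
\|\tilde C\|=\|F^{1/2}CF^{1/2}\|\le c^+\|F\|+h\,\|C-QCQ\|\le11\nu r .
\end{align*}
This proves the second inequality. \qed
\end{enumerate}

\end{document}
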